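# Limits of teacher-student learning with quantum fluctuations in a binary perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two limits on the generalisation gain that a transverse field $\Gamma$ gives to a binary perceptron with the error-counting energy, in equilibrium at inverse temperature $\beta$. First, as the pattern ratio $\alpha$ tends to zero, the overlap between the teacher and a measured student is at most $(2\alpha/\pi)(1+\tanh\beta\Gamma+o(1))$. This bound is uniform in temperature and field and includes the ground state. It is sharp: at a low pattern ratio, the best quantum overlap is asymptotically twice the best thermal one. Second, for every pattern ratio and positive temperature, the free energy density is exactly classical in an interval of weak fields. The generalisation error is unchanged there, provided that the classical overlap concentrates exponentially on one value. The proofs use neither replica symmetry nor the static approximation.

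## I. Introduction

How well a neural network generalises depends on which of its many low-error configurations the learning rule selects. The binary perceptron is the simplest model in which statistical mechanics can address this question. Its teacher-student learning curve was computed by the replica method [1], and its Bayes-optimal performance is known rigorously [2].

The energy landscape of this model is rough. Typical solutions were predicted to be isolated [3]. This was proved for the symmetric perceptron [4] and recently for general perceptron models [5]. Non-rigorous calculations indicate that the same structure persists at every temperature [6].

Quantum fluctuations favour wide minima. Baldassi and Zecchina studied this effect for random labels [7], and Arai, Ohzeki and Tanaka extended the analysis to teacher-student learning [8]. The latter authors found that a suitable transverse field lowers the generalisation error. Both studies also found a collapse onto the classical model at very weak fields. Their calculations assume replica symmetry and the static approximation, and the simulations of Ref. [8] deviate from them at weak fields. It was therefore left open how large the gain can be and whether the collapse is real.

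In this study, we answer the first question at a low pattern ratio and the second at every pattern ratio and positive temperature. The largest gain in overlap at a low pattern ratio is a factor of two, whereas the static approximation predicts an unbounded factor. The collapse, in contrast, is a property of the exact model.

To our knowledge, neither result has been proved before. The closest rigorous result is the field-independent phase of the quantum random energy model [9], whose proof uses the independence of the energies. The isolation theorems [4,5] concern classical hard constraints. We need instead a positive-temperature estimate, with a teacher, that is strong enough to dominate the kinetic energy. We borrow the method of adding one pattern at a time from Talagrand [10]. An oscillator with a wall, which determines our constant, also appears in the replica theory of the quantum spherical perceptron [11].

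Section II defines the model and states the theorems. Section III treats a low pattern ratio, and Section IV treats a weak field. Section V discusses what remains open. The lemmas are derived in the appendices.

## II. Binary perceptron in a transverse field

Let $N$ be odd and $p=\lfloor\alpha N\rfloor$. The teacher $w$ and the inputs $x_1,\dots,x_p$ are independent and uniform on $\{\pm1\}^N$. The labels are $y_\mu=\mathrm{sgn}(w\cdot x_\mu)$, and $\mathcal D$ denotes the dataset. The stabilities, energy and Hamiltonian are

$$
h_\mu(\sigma)=\frac{y_\mu x_\mu\cdot\sigma}{\sqrt N},\qquad E(\sigma)=\sum_{\mu=1}^p\Theta(-h_\mu(\sigma)),\qquad \hat{\mathcal H}=E(\hat\sigma^z)-\Gamma\hat X, \tag{1}
$$

where $\hat X=\sum_i\hat\sigma_i^x$ and $\Theta$ is the indicator of $(0,\infty)$. We write $Z(\Gamma)=\mathrm{Tr}\,e^{-\beta\hat{\mathcal H}}$, $\hat\rho_\Gamma=e^{-\beta\hat{\mathcal H}}/Z(\Gamma)$ and $\langle\cdot\rangle$ for the average in $\hat\rho_\Gamma$. For $\beta=\infty$ and $\Gamma>0$, we use the ground state. As in Eq. (7) of Ref. [8], performance is measured by

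$$
m_N=\frac1N\mathbb E\,[w\cdot\langle\sigma\rangle],\qquad \epsilon_g=\frac1\pi\cos^{-1}m_N. \tag{2}
$$

Thus $m_N$ is the mean overlap of a student obtained from one measurement in the computational basis.

Set $L=\beta\Gamma$ and

$$
R(t)=\frac{\cosh L(1-2|t|)}{\cosh L},\qquad \chi=\int_0^1R(t)\,dt=\frac{\tanh L}{L}, \tag{3}
$$

with $\chi=1$ at $L=0$. Note that $\max(1,L)\le1/\chi\le1+L$. Let $\xi$ be the continuous centred Gaussian process on $[0,1]$ with covariance $R(t-t')$, and let $\bar\xi=\int_0^1\xi\,dt$. We define

$$
f_\beta(\xi)=\exp\Big(-\beta\int_0^1\Theta(-\xi(t))\,dt\Big),\qquad \kappa(\beta,L)=\frac{\mathbb E[\bar\xi f_\beta(\xi)]}{\mathbb E f_\beta(\xi)}, \tag{4}
$$

and $f_\infty(\xi)=\mathbf 1\{\min\xi\ge0\}$.

**Theorem 1.** *There is a function $\varepsilon(\alpha)$, tending to zero as $\alpha\to0$, such that*

$$
\limsup_{N\to\infty}m_N\le\frac{2\alpha}{\pi}\big(1+\tanh\beta\Gamma+\varepsilon(\alpha)\big) \tag{5}
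$$

*for all $0<\beta<\infty$ and $\Gamma\ge0$, and also for $\beta=\infty$ and $\Gamma>0$. For fixed $\beta<\infty$ and $\Gamma$,*

$$
\lim_{\alpha\to0}\limsup_{N\to\infty}\Big|\frac{m_N}{\alpha}-\sqrt{\frac2\pi}\,\kappa(\beta,L)\Big|=0. \tag{6}
$$

*Moreover, $\kappa(\beta,L)\to\sqrt{2/\pi}\,(1+\tanh L)$ as $\beta\to\infty$ at fixed $L$.*

Consequently, as $\alpha\to0$, the smallest limiting generalisation error is

$$
\frac12-\frac{4\alpha}{\pi^2}+o(\alpha)\quad\text{over all }(\beta,\Gamma),\qquad \frac12-\frac{2\alpha}{\pi^2}+o(\alpha)\quad\text{over all }\beta<\infty\text{ at }\Gamma=0. \tag{7}
$$

In this regime, an optimally tuned field is worth a doubling of the dataset.

**Theorem 2.** *For every $\alpha>0$ and $0<\beta<\infty$, there is $\Gamma_0>0$ such that, for $0\le\Gamma<\Gamma_0$,*

$$
\frac1N\ln\frac{Z(\Gamma)}{Z(0)}\to0,\qquad\frac{\langle\hat X\rangle}{N}\to0,\qquad\frac1N\mathrm{Tr}\,\hat\rho_\Gamma(\ln\hat\rho_\Gamma-\ln\hat\rho_0)\to0 \tag{8}
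$$

*in probability as $N\to\infty$. The same statement holds for independent uniform labels.*

*In the teacher-student model, suppose also that the classical overlap concentrates exponentially at a value $m_{\rm cl}$. That is, for each $\epsilon>0$ there is $c>0$ such that, with probability tending to one, $\hat\rho_0$ gives weight at most $e^{-cN}$ to $\{|w\cdot\sigma/N-m_{\rm cl}|>\epsilon\}$. Then $m_N\to m_{\rm cl}$ for all $\Gamma<\Gamma_0$.*

Both proofs use the continuous-time Suzuki–Trotter representation. Give each spin an even number $k$ of flip times $t_1<\dots<t_k$ in $[0,1]$, with weight $L^k\,dt_1\cdots dt_k$. Let $\nu$ be the product of these measures, and let $\omega(t)\in\{\pm1\}^N$ be the resulting path from $\mathbf 1=(1,\dots,1)$. For any diagonal operator $U$,

$$
\mathrm{Tr}\,e^{L\hat X-U}=\sum_\sigma\int\nu(d\omega)\,e^{-\int_0^1U(\sigma\omega(t))dt}=(2\cosh L)^N\,\mathsf P\big[e^{-\int_0^1U(\sigma(t))dt}\big]. \tag{9}
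$$

Here $\sigma\omega$ is the componentwise product, and $\mathsf P$ is the normalised law of $\sigma(t)=\sigma\omega(t)$, or its expectation. Under $\mathsf P$, the spins are independent and centred, with covariance $R(t-t')$.

We also use three standard tools.

- **(G) Gaussian replacement.** Fix $k$ and a function on $\mathbb R^k$ that has polynomial growth and is continuous off the coordinate hyperplanes. In its expectation, $(x\cdot\sigma^a/\sqrt N)_{a\le k}$ may be replaced by a Gaussian vector with covariance $\sigma^a\cdot\sigma^{a'}/N$. The error is $o(1)$ uniformly in the configurations, and the Gaussian expectation is continuous in the covariance. This follows from the central limit theorem along subsequences on which the overlaps converge.
- **(I) Gaussian interpolation** [12]. For a centred Gaussian vector with covariance $C^0+\theta(C^1-C^0)$, we have $\partial_\theta\mathbb E\varphi=\frac12\sum_{ij}(C^1-C^0)_{ij}\,\mathbb E\,\partial_i\partial_j\varphi$. Non-smooth $\varphi$ are treated by smoothing.
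- **(M) Bounded differences** [13]. If a function $g$ of $n$ independent variables changes by at most $c$ when one variable changes, then $\ln\mathbb Ee^{\theta(g-\mathbb Eg)}\le nc^2\theta^2/8$.

The symbol $o(1)$ refers to $N\to\infty$. The symbol $o_\alpha(1)$ denotes a quantity that depends only on $\alpha$ and vanishes as $\alpha\to0$. Except in Lemma 3 and its application, we condition on $w$, so that the patterns are independent.

## III. Analysis at a low pattern ratio

The idea is that, at a low pattern ratio, each stability behaves as an independent oscillator $\xi$ in a step potential. Since $\mathrm{Cov}(\xi(t),\bar\xi)=\chi$ for all $t$, the variable $\bar\xi$ is independent of $\xi-\bar\xi$, and

$$
\mathbb E\big[e^{s\bar\xi/\chi}g(\xi)\big]=e^{s^2/2\chi}\,\mathbb E\,g(\xi+s). \tag{10}
$$

Let $z_\beta(s)=\mathbb Ef_\beta(\xi+s)$. By Eq. (10), this function is smooth and $\kappa(\beta,L)=\chi\,(\ln z_\beta)'(0)$.

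**Lemma 1.** *For $0\le L<\infty$, the following hold.*

*(a) $z_\infty(0)=(1-\tanh L)/2\ge e^{-3/\chi}$ and $\kappa(\infty,L)=\sqrt{2/\pi}\,(1+\tanh L)$.*

*(b) $\chi\ln[z_\beta(s)/z_\beta(0)]\le s\,\kappa(\infty,L)$ for all $\beta$ and $s\ge0$.*

*(c) $\Delta(b):=\sup_L\chi\ln[z_{b/\chi}(0)/z_\infty(0)]\to0$ as $b\to\infty$.*

To extract the mean stability, we add a source term:

$$
W(s)=\frac{\mathrm{Tr}\exp\big(-\beta\hat{\mathcal H}+\frac s\chi\sum_\mu h_\mu\big)}{(2\cosh L)^N},\qquad F(s)=\frac1p\mathbb E\ln W(s). \tag{11}
$$

The function $F$ is convex, and $\chi F'(0)=\kappa_N:=p^{-1}\mathbb E\langle\sum_\mu h_\mu\rangle$.

**Lemma 2.** *Let $b=\alpha^{-1/20}$ and $B=\min(\beta,b/\chi)$. For small $\alpha$, all $\beta<\infty$, $L\le b$ and $|s|\le1$,*

$$
\limsup_N\chi F(s)\le\frac{s^2}2+\chi\ln z_B(s+1/b)+o_\alpha(1), \tag{12}
$$

$$
\liminf_N\chi F(0)\ge\chi\ln z_\beta(0)-o_\alpha(1). \tag{13}
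$$

The last lemma converts stability into overlap. It says that the posterior mean is close to the Hebb vector.

**Lemma 3.** *Let $\tilde w=\mathbb E[w\,|\,\mathcal D]$ and $J=\sqrt{2/(\pi N)}\sum_\mu y_\mu x_\mu$. Then $\limsup_N\mathbb E|\tilde w-J|^2/p\le o_\alpha(1)$.*

These lemmas are proved in Appendices A–C.

**Proof of Theorem 1.** Because $\langle\sigma\rangle$ is a function of $\mathcal D$, we have $Nm_N=\mathbb E[\tilde w\cdot\langle\sigma\rangle]$. Also $\mathbb E[J\cdot\langle\sigma\rangle]=\sqrt{2/\pi}\,p\kappa_N$. By Lemma 3 and the Cauchy–Schwarz inequality,

$$
\limsup_N\big|m_N/\alpha-\sqrt{2/\pi}\,\kappa_N\big|\le o_\alpha(1), \tag{14}
$$

provided that $\mathbb E|\langle\sigma\rangle|^2\le Cp$ for large $N$, with an absolute constant $C$. We check this condition and bound $\kappa_N$ in two ranges of $L$.

*The range $L\le b$.* Write $\bar\sigma=\int_0^1\sigma(t)dt$. Concavity of $y\mapsto\ln\cosh\sqrt y$ gives, for $a\in\mathbb R^N$,

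$$
\mathsf P e^{a\cdot\bar\sigma}=\prod_i\frac{\cosh\sqrt{L^2+a_i^2}}{\cosh L}\le e^{\chi|a|^2/2}.
$$

The interacting path measure has density at most $1/W(0)$ with respect to $\mathsf P$. Jensen's inequality therefore gives $a\cdot\langle\sigma\rangle\le\chi|a|^2/2-\ln W(0)$. Taking $a=\langle\sigma\rangle/\chi$ yields $|\langle\sigma\rangle|^2\le-2\chi\ln W(0)$. The condition follows from Eq. (13) and Lemma 1(a).

For $0<s\le1$, Lemmas 1 and 2 give

$$
\limsup_N\chi[F(s)-F(0)]\le\frac{s^2}2+\Big(s+\frac1b\Big)\kappa(\infty,L)+\Delta(b)+o_\alpha(1). \tag{15}
$$

By convexity, $s\kappa_N\le\chi[F(s)-F(0)]$. Letting $s$ tend to zero slowly with $\alpha$, we obtain $\limsup_N\kappa_N\le\kappa(\infty,L)+o_\alpha(1)$. This proves Eq. (5) in this range.

*The range $b<L\le\infty$.* A star denotes quantities at the same $\Gamma$ and at inverse temperature $b/\Gamma$. Put

$$
\hat H_s=N-\hat X+\frac E\Gamma-s\coth b\sum_\mu h_\mu.
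$$

Then $\mathrm{Tr}\,e^{-b\hat H_s}=(1+e^{-2b})^NW_*(s)$, and $\hat\rho_\Gamma$ is the Gibbs state of $\hat H_0$ at inverse temperature $L$. We claim that

$$
b\langle\hat H_s\rangle\ge-\ln W_*(s)-Ne^{-2b},\qquad(b-\sqrt b)\langle\hat H_0\rangle\le-\ln W_*(0)+Ne^{-2\sqrt b}. \tag{16}
$$

The first bound holds because $\langle\hat H_s\rangle$ is at least the lowest eigenvalue. For the second, the function $\psi(l)=\ln\mathrm{Tr}\,e^{-l\hat H_0}$ is convex, so

$$
\langle\hat H_0\rangle\le-\psi'(b)\le\frac{\psi(\sqrt b)-\psi(b)}{b-\sqrt b}.
$$

Here $\psi(b)\ge\ln W_*(0)$, and $\psi(\sqrt b)\le Ne^{-2\sqrt b}$ because $E\ge0$.

For small $\alpha$ and large $N$, we have $0\le-F_*(0)\le4b$. Also $e^{-2\sqrt b}/\alpha=o_\alpha(1)$. Hence $\mathbb E\langle\hat H_0\rangle\le Cp$. Since $\langle\hat\sigma_i^z\rangle^2\le1-\langle\hat\sigma_i^x\rangle^2\le2(1-\langle\hat\sigma^x_i\rangle)$, the condition for Eq. (14) holds. Applying Eq. (16) to $\langle\hat H_0\rangle-\langle\hat H_s\rangle$ gives

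$$
s\kappa_N\le\chi_*[F_*(s)-F_*(0)]+o_\alpha(1).
$$

Equation (15) applies to the starred model, and $\kappa(\infty,b)\le\sqrt{2/\pi}\,(1+\tanh L)$. This completes the proof of Eq. (5).

*Sharpness.* For fixed finite $\beta$ and $\Gamma$, we have $L\le b$ and $B=\beta$ when $\alpha$ is small. Lemma 2 and convexity give, for $|s|\le1$,

$$
\limsup_{\alpha\to0}\limsup_N s\kappa_N\le\frac{s^2}2+\chi\ln\frac{z_\beta(s)}{z_\beta(0)}.
$$

Dividing by $|s|$, letting $s\to0$ from either side and using Eq. (14), we obtain Eq. (6). The limit $\beta\to\infty$ follows from dominated convergence and Lemma 1(a). ∎

We can compare this result with the static approximation. A formal expansion of Eqs. (18)–(23) of Ref. [8] at small $\alpha$ gives Eq. (6) with $f_\beta$ replaced by $\exp[-\beta H(\bar\xi/\sqrt{1-\chi})]$, where $H$ is the standard Gaussian tail. Because $H$ is strictly decreasing, this weight pushes $\bar\xi$ to infinity as $\beta\to\infty$ at fixed $L>0$. The static slope therefore diverges, while the exact slope never exceeds $4/\pi$.

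For a second comparison, the clipped Hebb student $\mathrm{sgn}\,J$ has overlap $\mathrm{erf}\sqrt{\alpha/\pi}\simeq2\sqrt\alpha/\pi$ [14]. At a low pattern ratio, no choice of temperature and field reaches even this order of magnitude.

## IV. Analysis in a weak transverse field

We now fix $\alpha>0$ and $0<\beta<\infty$, and constants may depend on both. Let $\sigma^S$ be $\sigma$ with the spins in $S$ reversed, and define

$$
Z_S=\sum_\sigma e^{-\beta[E(\sigma)+E(\sigma^S)]/2}. \tag{17}
$$

The Cauchy–Schwarz inequality gives $Z_S\le Z(0)$. The following improvement is proved in Appendix D.

**Lemma 4.** *For teacher labels or independent uniform labels, there are $c,\delta_0>0$ such that, for every $\epsilon>0$, with probability tending to one,*

$$
Z_S\le Z(0)\exp\big(-c\sqrt{N|S|}+\epsilon N\big)\qquad\text{for all }S\text{ with }|S|\le\delta_0N. \tag{18}
$$

The square root matters because the kinetic energy gained by spreading over a distance $|S|$ is also of order $\sqrt{N|S|}$.

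**Proof of Theorem 2.** We work on the event (18). For a path $\omega$, let $S(t,t')=\{i:\omega_i(t)\ne\omega_i(t')\}$. Hölder's inequality gives

$$
\ln\sum_\sigma e^{-\beta\int_0^1E(\sigma\omega(t))dt}\le\int_0^1\!\!\int_0^1\ln Z_{S(t,t')}\,dt\,dt'. \tag{19}
$$

Paths with more than $\delta_0N$ flips have total $\nu$-measure at most $e^{-\delta_0N}\cosh^N(eL)$. This is at most one if $e^2L^2\le2\delta_0$, so these paths contribute at most $Z(0)$ to Eq. (9).

For the other paths, we insert Eq. (18) into Eq. (19) and then extend the integral to all paths. We apply Jensen's inequality in $t'$ and use the invariance of the flip times under rotations of the time circle. The result is

$$
\frac{Z(\Gamma)}{Z(0)}\le1+e^{\epsilon N}\int\nu(d\omega)\,e^{-c\int_0^1\sqrt{N|S(t,0)|}\,dt}=1+e^{\epsilon N}\langle\mathbf 1|e^{L\hat X-c\sqrt{N\hat n}}|\mathbf 1\rangle, \tag{20}
$$

where $\hat n$ counts the negative spins.

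The block of $\hat X$ between $\hat n=k$ and $\hat n=k+1$ has row and column sums $N-k$ and $k+1$. Its norm is therefore at most $\sqrt{N(k+1)}$ (compare Ref. [15]). Applying $2uv\le u^2+v^2$ to each block gives

$$
\hat X\le\sqrt{N(\hat n+1)}+\sqrt{N\hat n}\le2\sqrt{N\hat n}+\sqrt N.
$$

Set $\beta\Gamma_0=\min(c/2,\sqrt{2\delta_0}/e)$. For $\Gamma\le\Gamma_0$, the right side of Eq. (20) is at most $1+e^{\epsilon N+L\sqrt N}$.

The function $\ln Z(\Gamma)$ is convex, and its derivative $\beta\langle\hat X\rangle$ vanishes at $\Gamma=0$. Thus $Z(\Gamma)\ge Z(0)$, which proves the first limit in Eq. (8). The second follows from

$$
0\le\beta\langle\hat X\rangle\le\frac{\ln[Z(\Gamma_0)/Z(0)]}{\Gamma_0-\Gamma}.
$$

The relative entropy is $\mathcal R=L\langle\hat X\rangle-\ln[Z(\Gamma)/Z(0)]$, which gives the third.

Finally, measurement does not increase relative entropy. A set of configurations with classical weight at most $e^{-c'N}$ therefore has quantum weight at most $(\mathcal R+\ln2)/(c'N)$, which tends to zero in probability. This proves the statement about $m_{\rm cl}$. ∎

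Jensen's inequality in Eq. (9) gives $Z(\Gamma)/Z(0)\ge e^{-\beta p/2}\cosh^NL$. Hence $\ln\cosh\beta\Gamma_0\le\alpha\beta/2$. The classical interval thus shrinks to zero as $\alpha\to0$, which is consistent with Eq. (6).

## V. Conclusion

We determined how far a transverse field can improve equilibrium teacher-student learning at a low pattern ratio. The gain reported in Ref. [8] exists in the exact model, and its largest value is a factor of two in the overlap. The factor comes from an oscillator with a hard wall. Its ground state has a node at the decision boundary, and this node doubles the mean stability.

We also proved that a sufficiently weak field leaves the free energy density unchanged at every pattern ratio and positive temperature. This proof requires no knowledge of the classical free energy or of its replica structure.

Several questions remain. Our $\Gamma_0$ is not optimised, and we do not locate the boundary of the classical phase. The best gain at a pattern ratio of order one is also open. Finally, Theorem 1 concerns a single measurement of an equilibrium state. It does not restrict majority votes over many measurements or non-equilibrium annealing.

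## Appendix A: DERIVATION OF THE OSCILLATOR BOUNDS

We prove Lemma 1. For $L>0$, put $\tau=\tanh L$. Then $\xi/\sqrt\tau$ is the imaginary-time path of $\hat H_{\rm osc}=-2\partial_x^2+x^2/2-1$ at inverse temperature $L$, since the two Gaussian processes have the same covariance. The spectrum is $0,2,4,\dots$, and Mehler's kernel is

$$
K(x,x')\propto\exp\Big(-\frac{\tau(x+x')^2}8-\frac{(x-x')^2}{8\tau}\Big).
$$

For $L=0$, the process is a single standard Gaussian variable, and the formulas below hold with $\tau\to0$.

(a) The kernel with a wall at the origin is $K(x,x')-K(x,-x')$. On the event $\min\xi\ge0$, the density of $\xi(0)$ is therefore

$$
\frac{e^{-h^2/2}-e^{-h^2/(2\tau^2)}}{\sqrt{2\pi}},\qquad h>0.
$$

Its mass is $(1-\tau)/2$ and its first moment is $(1-\tau^2)/\sqrt{2\pi}$. By stationarity, the ratio of the moment to the mass is $\kappa(\infty,L)$. Also $-\ln z_\infty(0)=\ln(1+e^{2L})\le3/\chi$.

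(b) On a finite time grid, the law of $\xi$ weighted by the discretised $f_\beta$ is a product of one-site factors and Mehler kernels. The coefficient of $xx'$ in each exponent is positive, so the density is log-supermodular. By the FKG inequality [16], increasing functions are then positively correlated. We apply this to $e^{s\bar\xi/\chi}$ and $f_\infty$ and refine the grid. Equation (10) and $f_\beta f_\infty=f_\infty$ give

$$
\frac{z_\beta(s)}{z_\beta(0)}\le\frac{z_\infty(s)}{z_\infty(0)}.
$$

By Prékopa's theorem [17], the Gaussian measure of a translated convex set is log-concave in the translation. Hence $\ln z_\infty$ lies below its tangent at zero, whose slope is $\kappa(\infty,L)/\chi$.

(c) The function $g_b(L)=\chi\ln z_{b/\chi}(0)$ is continuous on $[0,\infty)$, as follows by expanding the exponential into orthant probabilities. For $L>0$, the Feynman–Kac formula gives

$$
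z_{b/\chi}(0)=(1-e^{-2L})\,\mathrm{Tr}\exp\big(-L[\hat H_{\rm osc}+(b/\tau)\Theta(-x)]\big).
$$

Thus $g_b$ extends continuously to $L=\infty$, where it equals minus the lowest eigenvalue of $\hat H_{\rm osc}+b\Theta(-x)$. By monotone convergence of quadratic forms, this eigenvalue increases to the half-line ground energy $2$ as $b\to\infty$.

Therefore $g_b$ decreases pointwise on $[0,\infty]$ to the continuous function $\chi\ln z_\infty(0)$, whose value at infinity is $-2$. Dini's theorem makes the convergence uniform. ∎

## Appendix B: DERIVATION OF THE FREE ENERGY BOUNDS

We prove Lemma 2. For a path, define $m(t)=w\cdot\sigma(t)/N$, $q(t,t')=\sigma(t)\cdot\sigma(t')/N$ and

$$
D=\int_0^1|m(t)|\,dt+\int_0^1\!\!\int_0^1|q(t,t')-R(t-t')|\,dt\,dt'.
$$

Then $\mathsf PD\le2/\sqrt N$. Changing the path of one spin changes $D$ by at most $4/N$.

*Upper bound.* Let $v(h)=sh/\chi-B\min\{1,b\max(-h,0)\}$ and $V(h)=\int_0^1v(h(t))dt$. We have

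$$
-\beta\Theta(-h)\le v(h)-sh/\chi\le-B\Theta(-h-1/b). \tag{B1}
$$

The Lipschitz constant of $v$ is at most $(1+b^2)/\chi\le A_0:=4b^3$.

Fix a path, and let $h(t)$ be its stability for one pattern. We expand $e^{V(h)}$ and apply (G) term by term. The series converges uniformly because $|v(h)|\le A_0|h|$ and $h(t)$ is sub-Gaussian. The expectations are at least $e^{-A_0}$ by Jensen's inequality. Up to a uniform $o(1)$ in $\ln\mathbb Ee^{V(h)}$, we may therefore take

$$
h(t)=m(t)|u|+\tilde g(t).
$$

Here $u$ is standard Gaussian, and $\tilde g$ is an independent Gaussian process with covariance $q(t,t')-m(t)m(t')$.

The process $g=mu+\tilde g$ has covariance $q$. Both $V(h)$ and $V(g)$ are within $\epsilon|u|$ of $V(\tilde g)$, where $\epsilon=A_0\int|m|$. It follows that

$$
\ln\mathbb Ee^{V(h)}-\ln\mathbb Ee^{V(g)}\le2\epsilon+\epsilon^2/2\le3A_0^2\int|m|.
$$

Next we interpolate from $g$ to $\xi$ using (I). The term containing $v''$ vanishes because $q(t,t)=R(0)=1$. The logarithm therefore changes by at most $\frac12A_0^2\iint|q-R|$. Altogether,

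$$
\ln\mathbb Ee^{V(h)}\le\ln\mathbb Ee^{V(\xi)}+3A_0^2D+o(1).
$$

Jensen's inequality, independence of the patterns and (M) now give

$$
F(s)\le\ln\mathbb Ee^{V(\xi)}+\frac1p\ln\mathsf Pe^{3pA_0^2D}+o(1)\le\ln\mathbb Ee^{V(\xi)}+18\alpha A_0^4+o(1).
$$

Here $\alpha A_0^4=256\,\alpha^{2/5}$. By Eqs. (B1) and (10), $\mathbb Ee^{V(\xi)}\le e^{s^2/2\chi}z_B(s+1/b)$. This proves Eq. (12).

*Lower bound.* Put $\eta=\alpha^{1/4}$, which is at most $\chi/2$ for small $\alpha$. We can write $\xi=\sqrt\eta\,u+\tilde\xi$, where $\tilde\xi$ is independent of $u$ and has covariance $R-\eta$. Define

$$
\zeta=\mathbb E_u\ln\mathbb E_{\tilde\xi}f_\beta(\xi).
$$

Given $u$, the law of $\xi$ has density $\varrho_u(\bar\xi)$ relative to its unconditional law. Here $\varrho_u$ is the ratio of the densities of $\mathcal N(\sqrt\eta u,\chi-\eta)$ and $\mathcal N(0,\chi)$. Direct calculation gives

$$
\mathbb E_u\ln\varrho_u(x)\ge-\frac\eta\chi\Big(1+\frac{x^2}\chi\Big).
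$$

Let $\mathbb E_\beta$ denote expectation weighted by $f_\beta/z_\beta(0)$. Jensen's inequality gives $\zeta\ge\ln z_\beta(0)+\mathbb E_\beta\mathbb E_u\ln\varrho_u(\bar\xi)$. It also gives

$$
\mathbb E_\beta\bar\xi^2/\chi\le4\ln\mathbb E_\beta e^{\bar\xi^2/4\chi}\le4\ln[\sqrt2/z_\beta(0)]\le14/\chi.
$$

Hence, uniformly in $\beta$,

$$
0\ge\zeta\ge\ln z_\beta(0)-15\eta/\chi^2\ge-11/\chi. \tag{B2}
$$

We now add the patterns one at a time. Let

$$
W_k=\mathsf P\Big[\mathbf 1\{D\le N^{-1/4}\}\prod_{\mu\le k}f_\beta(h_\mu)\Big],
$$

and let $\langle\cdot\rangle_k$ be the corresponding path average. Then $W_0\to1$ and $W(0)\ge W_p$. We claim that, uniformly on the event $W_k\ge e^{-\eta^2N/8}$,

$$
\mathbb E_{x_{k+1}}\ln(W_{k+1}/W_k)\ge\zeta-o(1). \tag{B3}
$$

To prove this, expand in independent replicas:

$$
-\ln\frac{W_{k+1}}{W_k}=\sum_{n\ge1}\frac1n\Big\langle\prod_{a=1}^n\big(1-f_\beta(h^a_{k+1})\big)\Big\rangle_k.
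$$

The $n$th term is at most $(1-e^{-\beta})^n$, so it suffices to treat each fixed $n$. Let $\Pi_1,\dots,\Pi_n$ be independent Poisson sets of rate $\beta$ in $[0,1]$. Then $1-f_\beta(h^a)$ is the probability that $h^a(t)<0$ for some $t\in\Pi_a$.

With probability $1-o(1)$ over the replicas and Poisson sets, the configurations at these times have two properties.

1. Their teacher overlaps are $o(1)$, and their overlaps within a replica are $R+o(1)$. This follows from $D\le N^{-1/4}$.
2. Their overlaps between replicas are at most $\eta$. Indeed, by Hoeffding's inequality, each pair of times violates this with probability at most $W_k^{-2}e^{-\eta^2N/2}\le e^{-\eta^2N/4}$.

The law of the number of points does not depend on $N$. We may thus use (G), together with compactness of the set of correlation matrices. At a cost $o(1)$, the stabilities become centred Gaussian variables with covariance exactly $R$ within a replica and at most $\eta$ between replicas. The label is independent of the Gaussian fields and drops out by symmetry.

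Each indicator $\mathbf 1\{h^a(t)<0\text{ for some }t\in\Pi_a\}$ is non-negative and decreasing in $h^a$. By (I), raising all covariances between replicas to $\eta$ increases the expectation of their product. After averaging over the Poisson sets, the $n$th term is therefore at most

$$
\frac1n\mathbb E_u\big(1-\mathbb E_{\tilde\xi}f_\beta(\xi)\big)^n+o(1).
$$

Summation proves Eq. (B3).

The increments of $\ln W_k$ lie in $[-\beta,0]$. By Doob's inequality, their martingale part stays within $N^{2/3}$ with probability tending to one. By Eq. (B2), $\alpha|\zeta|\le22\alpha b\le\eta^2/16$ for small $\alpha$. On this event, induction in $k$ shows that the condition for Eq. (B3) never fails, and $\ln W_p\ge p\zeta-o(N)$.

On the complementary event, we use $\ln W(0)\ge-\beta p$. Thus $\liminf_NF(0)\ge\zeta$. Since $\eta/\chi\le2\alpha^{1/5}$, Eq. (13) follows from Eq. (B2). ∎

## Appendix C: DERIVATION OF THE POSTERIOR MEAN

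We prove Lemma 3. Let $c_N=\mathbb E|w\cdot x_1|/\sqrt N$, which tends to $\sqrt{2/\pi}$. By symmetry, $\mathbb E[y_\mu x_\mu|w]=c_Nw/\sqrt N$. Therefore

$$
\mathbb E\,\tilde w\cdot J=\mathbb E\,w\cdot J=\sqrt{\frac2\pi}\,pc_N,\qquad\mathbb E|J|^2=\frac{2p}\pi\Big(1+\frac{(p-1)c_N^2}N\Big).
$$

It remains to show that $\limsup_N\mathbb E|\tilde w|^2/p\le2/\pi+o_\alpha(1)$. This is the small-$\alpha$ form of the Bayes-optimal overlap [2], for which we give a direct proof.

Fix a small $\epsilon>0$ and a set $T$ of $\lfloor\epsilon N\rfloor$ sites. The entropy of a sign with mean $Y$ falls short of $\ln2$ by an amount between $Y^2/2$ and $Y^2/2+Y^4$. Symmetry, independence of the teacher spins and the chain rule for mutual information give

$$
\frac{|T|}{2N}\mathbb E|\tilde w|^2\le\sum_{i\in T}I(w_i;\mathcal D)\le I(w_T;\mathcal D)\le\sum_\mu\mathbb E\Big[\frac{Y_\mu^2}2+Y_\mu^4\Big], \tag{C1}
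$$

where $Y_\mu=\mathbb E[y_\mu\,|\,x_\mu,w_T,\mathcal D_{<\mu}]$.

Draw independent replicas $w^a$ from the posterior given $(w_T,\mathcal D_{<\mu})$. Outside $T$, this posterior has mean relative entropy at most $p\ln2$ with respect to the uniform measure. Put $Q=\sum_{i\notin T}w^1_iw^2_i$. Under the uniform measure for $w^1$, we have $\mathbb Ee^{Q^2/4N}\le\sqrt2$. The entropy inequality then gives $\mathbb EQ^2\le4N(p+1)\ln2$.

All replica overlaps are therefore $\epsilon+O(\sqrt\alpha)$ in mean square, uniformly in $\mu$. Let $N\to\infty$ and then $\alpha\to0$. By (G), for $n=2,4$,

$$
\mathbb EY_\mu^n=\mathbb E\prod_{a=1}^n\mathrm{sgn}(w^a\cdot x_\mu)\longrightarrow\mathbb E\,\mathrm{erf}\Big(u\sqrt{\tfrac{\epsilon}{2(1-\epsilon)}}\Big)^n\le\Big(\frac{2\epsilon}{\pi(1-\epsilon)}\Big)^{n/2}\mathbb Eu^n.
$$

Equation (C1) bounds the upper limit of $\mathbb E|\tilde w|^2/p$ by $2/\pi+O(\epsilon)$. Letting $\epsilon\to0$ completes the proof. ∎

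## Appendix D: DERIVATION OF THE SQUARE-ROOT BOUND

We prove Lemma 4, first for teacher labels. Let $d(\cdot,\cdot)$ be the Hamming distance divided by $N$, and let $\mathcal S$ be the binary entropy. For one pattern, write $\ell(\sigma)=\Theta(-h(\sigma))$, $\ell^S(\sigma)=\ell(\sigma^S)$ and $\bar\ell=\mathbb E\ell$. By (G),

$$
\mathbb E(\ell(\sigma)-\ell(\sigma'))^2=\vartheta(d(\sigma,\sigma'))+o(1),\qquad\vartheta(d)=\frac2\pi\sin^{-1}\sqrt d. \tag{D1}
$$

In particular, $\bar\ell(\sigma)=\vartheta(d(\sigma,w))+o(1)$. We also have $2\sqrt d/\pi\le\vartheta(d)\le\sqrt d$.

Put $a_0=(2\alpha/\pi)(1-e^{-\beta/2})$. Choose $0<r\le1/10$ such that $4\mathcal S(d)\le a_0\sqrt d$ for $d\le2r$, and let

$$
A=\{\sigma:r\le d(\sigma,w)\le1-r\}.
$$

We consider sets of size $|S|=\delta N$, with $0<\delta\le r/2$. All constants and error terms below are uniform in $\delta$.

**1. Configurations outside $A$.** If $\sigma\notin A$, then $\sigma$ and $\sigma^S$ both lie within $2r$ of $w$, or both lie within $2r$ of $-w$. Let $d\ge\delta/2$ be the larger of their distances from $w$. For a given $d$, there are at most $2e^{2N\mathcal S(\min(d,2r))}\le2e^{a_0N\sqrt d/2}$ such pairs. Each pair has expected weight at most $e^{-a_0N\sqrt d+o(N)}$ in Eq. (17).

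Their expected contribution, summed over all $S$ of this size, is therefore at most $e^{-a_0N\sqrt\delta/3+o(N)}$. The teacher has zero energy, so $Z(0)\ge1$. Markov's inequality and a union bound over $|S|$ prove Eq. (18) for this part of $Z_S$.

**2. One pattern.** For each $S$, choose $T\supset S$ with $|T|=2|S|$. Divide $A$ into *cells* according to the spins in $T$. For any probability measure $\langle\cdot\rangle$ that is independent of the pattern, define

$$
\Lambda(g)=\ln\langle e^{-\beta g}\rangle,\qquad U=\Lambda\Big(\frac{\ell+\ell^S}2\Big),\qquad V=\Lambda\big((1-\gamma)\ell+\gamma\bar\ell\big),
$$

where $\gamma=e^{-2\beta}\vartheta(\delta)/8$. We claim that, uniformly over measures supported on one cell,

$$
\mathbb E(U-V)\le C\delta+o(1),\qquad\mathbb E|U-V|\le C\sqrt\delta+o(1). \tag{D2}
$$

In words, averaging the loss over two configurations costs at least as much as damping its fluctuations by a fraction of order $\sqrt\delta$, up to an error $O(\delta)$.

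For $0\le g\le1$, the tilted density $e^{-\beta g}/\langle e^{-\beta g}\rangle$ lies in $[e^{-\beta},e^\beta]$. Thus $|\Lambda(g)-\Lambda(g')|\le\beta e^\beta\langle|g-g'|\rangle$, which proves the second bound. Likewise, the second derivative of $\Lambda$ in a direction $k$ lies between $\beta^2e^{-\beta}\mathrm{Var}\,k$ and $\beta^2e^\beta\mathrm{Var}\,k$, where $\mathrm{Var}$ refers to $\langle\cdot\rangle$. Hence

$$
U\le\frac{\Lambda(\ell)+\Lambda(\ell^S)}2-\frac{\beta^2e^{-\beta}}8\mathrm{Var}(\ell-\ell^S). \tag{D3}
$$

Let $d$ be the distance between two replicas $\sigma^1,\sigma^2$ in the cell. They agree on $T$, so $d\le1-2\delta$ and $d(\sigma^1,(\sigma^2)^S)=d+\delta$. Expanding the variance with Eq. (D1) gives

$$
\mathbb E\,\mathrm{Var}(\ell-\ell^S)=\langle\vartheta(\delta)+\vartheta(d)-\vartheta(d+\delta)\rangle+o(1)\ge\tfrac12\vartheta(\delta)\langle\vartheta(d)\rangle-o(1). \tag{D4}
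$$

To check the inequality, put $x=\min(d,\delta)\le1/20$ and $y=\max(d,\delta)\in[x,1-2x]$. The derivative $\vartheta'$ is convex and symmetric about $1/2$. Therefore

$$
\vartheta(x+y)-\vartheta(y)\le\vartheta(2x)-\vartheta(x)\le\vartheta(x)/2.
$$

It remains to note that $\vartheta(x)\ge\vartheta(\delta)\vartheta(d)$.

Next we compare $\Lambda(\ell^S)$ with $\Lambda(\ell)$, using

$$
\Lambda(\ell)=-\sum_{n\ge1}\frac{(1-e^{-\beta})^n}n\Big\langle\prod_{a=1}^n\ell(\sigma^a)\Big\rangle.
$$

The expectation of the product is $2\,\mathbb P(x\cdot w>0,\ x\cdot\sigma^a<0\text{ for all }a)$. Reversing $S$ in all replicas preserves their mutual overlaps. It changes each teacher overlap by at most $2\delta$, within $[-1+r,1-r]$.

By Plackett's form of (I) [12], the derivative of a Gaussian orthant probability in a correlation $\rho$ has modulus at most $1/(2\pi\sqrt{1-\rho^2})$. The expectation of the product thus changes by at most $2n\delta/(\pi\sqrt r)+o(1)$. Summing over $n$ gives

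$$
|\mathbb E\Lambda(\ell^S)-\mathbb E\Lambda(\ell)|\le C\delta+o(1). \tag{D5}
$$

Finally, let $\phi(t)=\mathbb E\Lambda((1-t)\ell+t\bar\ell)$. Then

$$
\phi'(1)=0,\qquad\beta^2e^{-\beta}\,\mathbb E\,\mathrm{Var}(\ell-\bar\ell)\le\phi''\le\beta^2e^\beta\,\mathbb E\,\mathrm{Var}(\ell-\bar\ell). \tag{D6}
$$

We have $\mathbb E\,\mathrm{Var}(\ell-\bar\ell)\le\mathbb E\,\mathrm{Var}\,\ell=\langle\vartheta(d)\rangle/2+o(1)$. Consequently,

$$
\mathbb E\Lambda(\ell)-\mathbb EV=\phi(0)-\phi(\gamma)\le\frac{\beta^2e^{-\beta}}{16}\vartheta(\delta)\langle\vartheta(d)\rangle+o(1).
$$

By Eq. (D4), the negative term in Eq. (D3) cancels this quantity. Together with Eq. (D5), this proves Eq. (D2).

**3. The cost of damping.** Define

$$
Y(t)=\sum_{\sigma\in A}e^{-\beta[(1-t)E(\sigma)+tp\bar\ell(\sigma)]}.
$$

We pass from $Y(1)$ to $Y(0)$ by replacing $\bar\ell$ with the true loss, one pattern at a time. Equation (D6) holds for any measure, so every replacement has a non-negative expected effect on the logarithm.

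Since $\ell(\sigma^1)-\ell(\sigma^2)\in\{0,\pm1\}$, its variance over the pattern is at least $\vartheta(d)(1-\vartheta(d))-o(1)$. The expected effect is therefore also at least

$$
\tfrac14\beta^2e^{-\beta}\,\mathbb E\langle\vartheta(d)(1-\vartheta(d))\rangle-o(1), \tag{D7}
$$

where the measure omits the pattern being replaced.

The function $\bar\ell$ is constant on Hamming spheres about $w$, and each such sphere in $A$ has at least $e^{N\mathcal S(r)-o(N)}$ points. After $k$ replacements, every configuration thus has probability at most $e^{\beta k-N\mathcal S(r)+o(N)}$.

Choose $0<d_1<1/2$ with $\mathcal S(d_1)\le\mathcal S(r)/3$. While $\beta k\le N\mathcal S(r)/3$, two replicas satisfy $d_1\le d\le1-d_1$ with probability $1-o(1)$. The quantity (D7) is therefore bounded below by a positive constant for a positive fraction of the steps.

It follows that $\mathbb E\ln Y(0)-\ln Y(1)\ge c_1N$ for some $c_1>0$ and all large $N$. Convexity of $\ln Y$ and $Y(0)\le Z(0)$ then give

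$$
\mathbb E\ln Y(\gamma)\le\mathbb E\ln Z(0)-c_1\gamma N. \tag{D8}
$$

**4. All sets at once.** A direct union bound over $S$ fails by a logarithmic factor in the exponent, so we interpolate a smooth maximum instead. Let $j$ range over pairs consisting of a set $S$ of size $\delta N$ and one of its non-empty cells. There are at most $e^{N(\mathcal S(\delta)+2\delta)}$ such pairs.

Let $Z_j^{(k)}$ be the partition function of the cell in which the first $k$ patterns have loss $(\ell+\ell^S)/2$ and the others have loss $(1-\gamma)\ell+\gamma\bar\ell$. With $\lambda=\delta^{1/4}$, put

$$
\Phi_k=\frac1\lambda\mathbb E\ln\sum_j\big(Z_j^{(k)}\big)^\lambda.
$$

Remove pattern $k$, and let the probabilities $\pi_j$ be proportional to the $\lambda$th powers of the remaining partition functions. Let $U_j,V_j$ be the quantities of step 2 for the remaining Gibbs measures. By convexity,

$$
\Phi_k-\Phi_{k-1}=\frac1\lambda\mathbb E\ln\frac{\sum_j\pi_je^{\lambda U_j}}{\sum_j\pi_je^{\lambda V_j}}\le\mathbb E\sum_j\pi_j'(U_j-V_j),
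$$

where the probabilities $\pi'_j$ are proportional to $\pi_je^{\lambda U_j}$.

Since $-\beta\le U_j\le0$, we have $|\pi_j'-\pi_j|\le C\lambda\pi_j$. The weights $\pi_j$ are independent of pattern $k$. Equation (D2) therefore bounds the increment by $C\delta+C\lambda\sqrt\delta+o(1)$.

We sum over $k$ and use $Z_j^{(0)}\le Y(\gamma)$ and Eq. (D8). This gives

$$
\mathbb E\max_j\ln Z_j^{(p)}\le\Phi_p\le\mathbb E\ln Z(0)-c_1\gamma N+CN\delta^{3/4}\ln(1/\delta)+o(N). \tag{D9}
$$

The part of $Z_S$ that comes from $A$ is at most $4^{\delta N}\max_jZ_j^{(p)}$. Since $\gamma$ is of order $\sqrt\delta$, the negative term dominates both this prefactor and the $\delta^{3/4}\ln(1/\delta)$ term when $\delta\le\delta_0$, for a small enough $\delta_0$.

Changing one pattern changes $\max_j\ln Z_j^{(p)}$ and $\ln Z(0)$ by at most $\beta$. By (M), both are within $\epsilon N/4$ of their means, except with exponentially small probability. A union bound over $|S|$, together with step 1, proves Eq. (18).

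For independent uniform labels, take $A$ to be the whole cube and $\bar\ell=1/2$. Step 1 is then unnecessary, and the left side of Eq. (D5) vanishes by symmetry. Step 3 holds with $\mathcal S(r)$ replaced by $\ln2$. The other steps are unchanged. ∎
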